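# Nonparametric Likelihood Ratio Intervals over Log-Concave Densities

Claude

*Autonomous unpublished manuscript*

### Abstract

Owen's nonparametric likelihood ratio (n.l.r.) intervals use only distributions supported on the sample. We use instead all log-concave densities on $\mathbb R^d$, assume that the true density is one of them, and ask when Wilks's chisquare calibration is still right. For the mean it is right in every fixed dimension, uniformly over the model. For other functionals the answer changes between dimensions three and four. If $d\le 3$ and the true log density satisfies a lower bound on its curvature, the calibration is right for all moments and estimating equations whose second derivatives are continuous and grow at most polynomially. The density need not be smooth, and it may jump at the edge of an arbitrary convex support. If $d\ge4$, then at every log-concave density the interval for $E|X|^2$ has coverage tending to zero. In those dimensions the only smooth moments that are always covered correctly are the affine ones.

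## 1. Introduction

Let $X_1,\dots,X_n$ be independent with density $f_0$ on $\mathbb R^d$. Owen (1985) estimates a functional by the set of its values on distributions with likelihood ratio at least $c$. For a bounded mean and for certain M-estimates, he shows that $c$ can be read from the chisquare table, as in Wilks (1938). His distributions live on the sample points, so the truth is not among them. He calls this restriction unnatural, and explains why it cannot simply be dropped: a little mass far away makes the interval for the mean infinite.

A qualitative assumption can take the place of the restriction. Let $\mathcal F$ be the class of log-concave densities, and assume throughout that $f_0\in\mathcal F$. The likelihood has a maximizer $\hat f$ in $\mathcal F$, with no tuning constant and no bound on the support. Put

$$R(f)=\prod_{i=1}^n \frac{f(X_i)}{\hat f(X_i)},\qquad C_n(c)=\Big\{\int\psi f:\ f\in\mathcal F,\ R(f)\ge c\Big\},$$

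where $0<c<1$ and $\psi:\mathbb R^d\to\mathbb R^k$. The question is whether $C_n(c)$ covers $\theta_0=\int\psi f_0$ with limiting probability $P(\chi^2_{(k)}\le-2\log c)$.

Owen remarks that a functional can usually be estimated correctly even when the distribution cannot. The log-concave model is a severe test of that remark, because its minimax Hellinger error is at least of order $n^{-1/(d+1)}$ (Kim and Samworth 2016). The usual sufficient condition for a semiparametric Wilks theorem, an error of $o(n^{-1/4})$, is therefore not generally available once $d\ge3$.

Section 2 relates the problem to the bias of $\int\psi\hat f$. Section 3 treats the mean in every dimension. Section 4 proves the chisquare limit for smooth $\psi$ when $d\le3$, and for quantiles when $d=1$, under the curvature condition (C). Section 5 shows that the limit fails when $d\ge4$. Section 6 lists what remains open.

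The theory on the sample points was developed further by Owen (1988, 1990). The closest work on the present likelihood is that of Doss and Wellner (2019), who found a nonstandard limit for the likelihood ratio of the mode when $d=1$. Also for $d=1$, Dümbgen and Rufibach (2009) showed that the fitted and empirical distribution functions differ by $o_p(n^{-1/2})$ on interior intervals, under smoothness and curvature conditions. Schuhmacher, Hüsler and Dümbgen (2011) showed that log-concavity permits nontrivial confidence sets for moments. It is known that $\hat f$ reproduces the sample mean and understates the sample covariance (Dümbgen, Samworth and Schuhmacher 2011; Chen and Samworth 2013). Sections 4 and 5 compare the size of that understatement with $n^{-1/2}$.

Several tools are borrowed. Bounding a profile likelihood along a least favorable path is the method of Murphy and van der Vaart (1997). The coverings of Section 4 come from Ewald, Larman and Rogers (1970) and Bárány and Larman (1988). The multiscale construction of Section 5 is modeled on the lower bound for random matching of Ajtai, Komlós and Tusnády (1984).

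## 2. N.l.r. regions in the log-concave model

Write $f_0=e^{-V}$ and $\hat f=e^{-\hat V}$, with $V$ and $\hat V$ convex and lower semicontinuous. Let $F_0$ and $\hat F$ be the corresponding distributions, $F_n$ the empirical distribution, and $H_n$ the convex hull of the sample. We write $F\varphi=\int\varphi\,dF$ and set

$$\nu=F_n-\hat F .$$

The following facts are known.

**(F1)** For $n>d$, almost surely, $\hat f$ exists, and $\hat V$ is piecewise affine on $H_n$ and infinite elsewhere (Cule, Samworth and Stewart 2010).

**(F2)** Suppose $f_m,f_*\in\mathcal F$ and $f_m\to f_*$ in distribution. Then the $f_m$ are uniformly bounded, they converge uniformly on compact subsets of the interior of the support of $f_*$, and $\int(1+|x|)^p|f_m-f_*|\to0$ for every $p$ (Cule and Samworth 2010; Schuhmacher, Hüsler and Dümbgen 2011).

**(F3)** If $F_n$ converges in the $L^1$ Wasserstein distance to a distribution with density $f_*\in\mathcal F$, then $\hat f\to f_*$ in $L^1$ (Dümbgen, Samworth and Schuhmacher 2011).

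**(F4)** If $d\le3$, then $E\int(\hat f^{1/2}-f_0^{1/2})^2=O(n^{-1/2}\log n)$ (Kim and Samworth 2016).

The first lemma is standard.

**Lemma 1**

*We have $\nu(\hat V)=0$, and $\nu(\varphi)\ge0$ for every finite convex $\varphi$ on $H_n$. If $f=e^{-\varphi}\in\mathcal F$ and $R(f)>0$, then*

$$-\log R(f)=n\,\nu(\varphi)+n\,\mathrm{KL}(\hat f,f),\qquad \mathrm{KL}(\hat f,f)=\int\hat f\log(\hat f/f). \tag{1}$$

**Proof:** The density proportional to $\hat fe^{-t\varphi}$ is log-concave for $t\ge0$. The derivative of its log likelihood at $t=0$ is $-n\nu(\varphi)$, which cannot be positive. For $\varphi=\hat V$, small negative $t$ are also allowed. Finally, $F_n(\varphi-\hat V)=\nu(\varphi)+\hat F(\varphi-\hat V)$, which is (1). ∎

From now on $\psi$ is measurable, has at most polynomial growth, and has a nonsingular covariance matrix $\Sigma$. Let

$$E_n(r)=\{\theta:\ n(\theta-F_n\psi)'\Sigma^{-1}(\theta-F_n\psi)\le r\}.$$

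Call the n.l.r. regions for $\psi$ *regular* if

$$P\big(E_n(r_1)\subset C_n(c)\subset E_n(r_2)\big)\to1\quad\text{whenever } r_1<-2\log c<r_2 .$$

By the central limit theorem, regular regions have limiting coverage $P(\chi^2_{(k)}\le-2\log c)$. By the delta method, their images under a continuously differentiable real function with nonzero gradient at $\theta_0$ have the $\chi^2_{(1)}$ coverage.

**Lemma 2**

*Suppose that $\hat f\to f_*\in\mathcal F$ in $L^1$ in probability, and that $\Sigma$ is the covariance of $\psi$ under $f_*$.*

*(a) If $r_2>-2\log c$, then $P\big(C_n(c)\subset E_n(r_2)-\nu(\psi)\big)\to1$.*

*(b) Suppose also that $\nu(\psi)=o_p(n^{-1/2})$, and that there are random functions $h:H_n\to\mathbb R^k$ and $e:H_n\to\mathbb R$ with*

$$\hat F|h-\psi|^2=o_p(1),\quad \nu(h)=o_p(n^{-1/2}),\quad \hat Fe^2=o_p(n^{-1}),\quad \nu(e)=o_p(n^{-1}).$$

*Put $w_t=t'h-e$. Assume for each $B$ that, uniformly in $|t|\le Bn^{-1/2}$, we have $\sup_{H_n}|w_t|=o_p(1)$ and $\hat V-w_t$ is convex with probability tending to one. Then the regions are regular.*

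**Proof:** (a) By Lemma 1, $R(f)\ge c$ implies $n\mathrm{KL}(\hat f,f)\le-\log c$. By Pinsker's inequality, all such $f$ approach $f_*$ uniformly in $L^1$. Center $\psi$ under $f_*$. Since $p\log(p/q)-p+q\ge(p-q)^2/(2\max(p,q))$, the Cauchy–Schwarz inequality gives, for unit vectors $a$,

$$\Big(\int a'\psi\,(f-\hat f)\Big)^2\le 2\,\mathrm{KL}(\hat f,f)\int(a'\psi)^2\max(f,\hat f).$$

By (F2), the last integral is $a'\Sigma a+o_p(1)$, uniformly in $a$ and $f$. Maximizing over $a$ proves (a).

(b) Let $f_t\in\mathcal F$ be proportional to $\hat fe^{w_t}$. The function $w_t$ is uniformly small and $\hat Fw_t^2=O_p(n^{-1})$. Expanding the exponential and using (1) gives, uniformly in $|t|\le Bn^{-1/2}$,

$$\int\psi f_t=\hat F\psi+\mathrm{Cov}_{\hat F}(\psi,w_t)+o_p(n^{-1/2})=F_n\psi+\Sigma t+o_p(n^{-1/2}),$$

$$-2\log R(f_t)=-2n\nu(w_t)+n\mathrm{Var}_{\hat F}(w_t)+o_p(1)=nt'\Sigma t+o_p(1).$$

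Take $B$ large. With probability tending to one, for every $\theta\in E_n(r_1)$, the map $t\mapsto t-\Sigma^{-1}(\int\psi f_t-\theta)$ sends the ball $|t|\le Bn^{-1/2}$ into itself. By Brouwer's theorem it has a fixed point. At that point $\int\psi f_t=\theta$ and $-2\log R(f_t)\le r_1+o_p(1)$, uniformly in $\theta$. Together with (a), this is regularity. ∎

## 3. Asymptotics for the mean

Exponential tilting preserves log-concavity. For the mean, therefore, consistency of $\hat f$ is enough, however slow it is.

**Theorem 1**

*Let $d\ge1$ be fixed and let $\psi(x)=Ax$, where $A$ is a $k\times d$ matrix of rank $k$. Then the regions are regular at every $f_0\in\mathcal F$, and*

$$\sup_{f_0\in\mathcal F}\big|P_{f_0}(\theta_0\in C_n(c))-P(\chi^2_{(k)}\le-2\log c)\big|\to0 .$$

**Proof:** Allow $f_0$ to depend on $n$. By affine equivariance, we may assume that it has mean zero and identity covariance, and that $A$ selects the first $k$ coordinates. Such densities have uniformly bounded moments of every order. So every subsequence has a further subsequence along which $f_0$ converges in distribution to some $f_*\in\mathcal F$ with identity covariance. Along it, $F_n$ converges in probability to the same limit in the Wasserstein distance, and (F3) gives $\hat f\to f_*$.

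The coordinates of $\psi$ and of $-\psi$ are convex, so $\nu(\psi)=0$. Also $\max|X_i|=o_p(n^{1/2})$. Lemma 2(b) now applies with $h=\psi$ and $e=0$. Lyapunov's central limit theorem gives the limiting coverage. ∎

## 4. N.l.r. regions for M-estimates when $d\le3$

In this section $d\le3$, and $f_0$ is fixed and satisfies the following condition.

**(C)** *There are $\kappa>0$ and $m\ge0$ such that $V(x)-\kappa r^{-m}|x|^2$ is convex on $\{|x|\le r\}$ for every $r\ge1$.*

The value $V=+\infty$ is allowed. Condition (C) holds for every strongly log-concave density, such as a normal density truncated to any convex set with nonempty interior. It also holds for gamma and Dirichlet densities with shape parameters above one.

Because $\hat V$ is piecewise affine, it cannot be tilted in both directions by a curved function. We shall construct a strongly convex function near $\hat V$ on which $\nu$ is $o_p(n^{-1/2})$. The obvious candidate $V$ only gives $\nu(V)\le-n^{-1}\log R(f_0)$. That bound is too weak when $d=3$, since $H_n$ can miss probability of order $n^{-1/2}$ along a curved boundary. Our function follows $\hat V$ where the boundary is curved and the fit is poor, and essentially follows $V$ elsewhere.

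Write $a\lesssim b$ if $a\le C(\log n)^Cb$ for large $n$, with $C$ depending only on $f_0$ and $\psi$. Write $|S|$ for the volume of a set $S$. Let

$$K=\{V\le3\log n\}.$$

This convex body contains a fixed ball and has diameter $O(\log n)$, and $|V|\lesssim1$ on it. Since $F_0(K^c)\le n^{-3/2}\int f_0^{1/2}$, the sample lies in the interior $K^\circ$ with probability tending to one. By (C), we can choose

$$q(x)=\lambda|x|^2/2,\qquad 1\le1/\lambda\lesssim1,$$

so that $V-q$ is convex on $K$.

For $x\in K^\circ$, define the Macbeath regions and their sizes by

$$B_x=(K-x)\cap(x-K),\qquad M^r(x)=x+rB_x,\qquad u(x)=|B_x|,\qquad\delta(x)=\operatorname{diam}B_x .$$

**Lemma 3**

*Every $Z\subset K^\circ$ contains a countable set $\{z_i\}$, called a net, with these properties.*

*(a) The sets $M^{1/5}(z_i)$ are disjoint. For each $z\in Z$ there is an $i$ such that $z\in M^{1/2}(z_i)$ and $M^L(z)\subset M^{2L}(z_i)$ for all $L\ge1$.*

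*(b) For all $w>0$, $\sum_{u(z_i)\le w}u(z_i)\lesssim w^{1/2}$. If $\delta\ge\rho$ on $Z$, where $0<\rho\le1$, then the same sum is $\lesssim(w/\rho)^{2/3}$.*

**Proof:** If $y\in M^r(x)$ and $r<1$, then

$$(1-r)B_x\subset B_y\subset(1+r)B_x. \tag{2}$$

The first inclusion is immediate. For the second, take $b\in B_y$ and average the points $y+b$ and $x-(y-x)/r$ of $K$ with weights in the ratio $1:r$.

Choose a maximal family of disjoint sets $M^{1/5}(z_i)$ with $z_i\in Z$. For $z\in Z$, the set $M^{1/5}(z)$ meets one of them. Then (2) gives $B_z\subset\frac32B_{z_i}$, and (a) follows.

For a convex body $K$ in any dimension $d$,

$$|\{u\le w\}|\le C_d|K|^{(d-1)/(d+1)}w^{2/(d+1)} \tag{3}$$

(Bárány and Larman 1988; see also Bárány 2008). Hence $|\{u\le w\}|\lesssim w^{1/2}$. We claim that also

$$|\{u\le w,\ \delta\ge\rho\}|\lesssim(w/\rho)^{2/3}.$$

For $d\le2$ this follows from (3). For $d=3$ and $x$ in this set, some vector in $B_x$ has a coordinate of size at least $\rho/4$. The central section of $B_x$ perpendicular to that axis has area at most $6w/\rho$, since $B_x$ contains a double cone over it. This section is the body $B_x$ of the corresponding planar section of $K$. Applying (3) in each plane and integrating proves the claim.

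By (2), we have $u\le2u(z_i)$ and $\delta\ge\frac45\delta(z_i)$ on $M^{1/5}(z_i)$. These sets are disjoint, so (b) follows. ∎

**Lemma 4**

*Fix at most $n^2$ nonrandom Borel sets $Q\subset K$, and numbers $b_Q=O(1)$ with $f_0\le b_Q$ on $Q$. With probability tending to one, for all these $Q$, all convex $C\subset K$ and all bounded convex $\varphi$ on $C$,*

$$|(F_n-F_0)(\varphi1_{C\cap Q})|\lesssim\sup_C|\varphi|\,\Big(\sqrt{b_Q|C|/n}+1/n\Big). \tag{4}$$

**Proof:** The sublevel sets of $\varphi$ are convex, so it suffices to take $\varphi=1$. By John's theorem and rounding, there is a fixed family of $n^{O(1)}$ boxes such that each $C$ lies in a member $\Pi$ with $|\Pi|\lesssim|C|+1/n$.

Fix $\Pi$ and $Q$, and put $\sigma^2=b_Q|\Pi|$. Since $d\le3$, the convex subsets of $\Pi$ can be bracketed by $\exp(O(2^l))$ pairs of sets whose gaps have volume at most $2^{-l}|\Pi|$ (Bronshtein 1976). Intersect these sets with $Q$. Chain through the lower brackets, from $l=0$ to the first $l$ with $2^l\ge\sigma\sqrt n$.

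The links and gaps at level $l$ have variance $O(2^{-l}\sigma^2)$. By Bernstein's inequality and a union bound, their deviations are all

$$O\Big(\sqrt{2^{-l}\sigma^2(2^l+\log n)/n}+(2^l+\log n)/n\Big)\lesssim\sigma/\sqrt n+1/n,$$

except with probability below any prescribed power of $1/n$. There are $O(\log n)$ levels, and the last gaps have probability at most $\sigma/\sqrt n$. A union bound over $\Pi$ and $Q$ finishes the proof. ∎

The next lemma is the main step.

**Lemma 5**

*Let $\gamma=1/1500$. With probability tending to one there is a function $g$ such that $\hat V+g-q$ is convex on $H_n$ and*

$$\sup_{H_n}|g|\lesssim1,\qquad\hat Fg^2\le n^{-2\gamma},\qquad0\le\nu(q)\le\nu(g)\le n^{-1/2-\gamma}.$$

**Proof:** We may assume that $H_n\subset K^\circ$, that $\hat f$ is bounded by a constant, and, by (F4), that $\int(\hat f^{1/2}-f_0^{1/2})^2\lesssim n^{-1/2}$. Put

$$\eta=n^{-1/300},\qquad v=\eta^{-10}n^{-1/2},\qquad\rho=\eta^{23}.$$

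*Step 1: points where the fit is poor.* Call $z\in K^\circ$ *bad* if $f_0(z)\ge\eta/2$ and $|\hat V(z)-V(z)|>\eta/2$. By the Hellinger bound, the set

$$G=\{f_0\ge\eta/4,\ |\hat V-V|\ge\eta/8\}$$

has volume $\lesssim\eta^{-3}n^{-1/2}$. We show that $G$ fills at least a fraction $2^{-7}$ of $M=M^{\eta^2}(z)$ whenever $z$ is bad.

By convexity, $|V-V(z)|\le\eta^2\operatorname{osc}_KV\le\eta/16$ on $M$. Let $C=M\cap\{\hat V\le V(z)+\eta/4\}$. Then $M\setminus C\subset G$, which suffices if $|C|\le|M|/2$. Otherwise the convex set $C$ meets its reflection in $z$, so $z\in C$. Since $z$ is bad, $\hat V(z)<V(z)-\eta/2$. Then $\hat V\le V(z)-5\eta/16$ on $z+(C-z)/4$. That set lies in $G$ and has the required volume.

It follows that $u(z)\le v$ for every bad $z$, and that $\sum u(z_i)\le v$ for a net $\{z_i\}$ of the bad points. The set $\Omega=\bigcup_iM^{2\eta^{-4}}(z_i)$ contains $M^{\eta^{-4}}(z)$ for every bad $z$, and

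$$|\Omega|\le8\eta^{-22}n^{-1/2}. \tag{5}$$

*Step 2: the construction.* Let $q^*$ be the least concave majorant of $q$ on $K$, and put $D=q^*-q\ge0$. The function $-D$ is convex. The value $D(x)$ is the maximum of $\frac\lambda2\sum\alpha_i|y_i-x|^2$ over convex combinations $x=\sum\alpha_iy_i$ of $d+1$ points of $K$. Each vector $\alpha_i(y_i-x)$ lies in $B_x$, so

$$D(x)\lesssim\delta(x). \tag{6}$$

For $x\in K^\circ$, let $p_x$ be $q$ plus a supporting affine function of $V-q$ at $x$. Define

$$A=\{x\in\Omega\cap K^\circ:\delta(x)\le\rho\},\qquad U=\sup_{x\in K^\circ\setminus A}p_x,\qquad g=\max(U-\hat V,\,-D)$$

on $K$, with $g=-D$ where $\hat V=\infty$.

We have $U\le V$, with equality on $K^\circ\setminus A$. A fixed interior point of the support lies outside $A$ for large $n$, which gives $|U|\lesssim1$. Hence $|g|\lesssim1$. On $H_n$, the function

$$\hat V+g-q=\max(U-q,\ \hat V-q^*)$$

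is convex. Lemma 1 therefore gives $0\le\nu(q)\le\nu(g)$.

On $K^\circ\setminus A$ we have $(f_0-\hat f)g\le0$. The same holds wherever $g>0$, because there $V\ge U>\hat V$. At the remaining points of $A$, (6) gives $|g|\lesssim\rho$. So by (5),

$$\int_K(f_0-\hat f)g\lesssim\eta n^{-1/2}. \tag{7}$$

*Step 3: $g$ is small outside a nonrandom set.* Let $\{y_i\}$ be a nonrandom net of $Z=\{u\le v,\ \delta\ge\eta^{27}\}$. Put

$$N=K\cap\bigcup_iM^2(y_i),\qquad S=\{y\in K^\circ:f_0(y)\ge\eta\}.$$

Then $M^1(z)\subset N$ for all $z\in Z$. We claim that

$$|g|\le\eta\quad\text{on }S\setminus N. \tag{8}$$

Let $y\in S\setminus N$. If $\delta(y)\le\rho$, then $g(y)\ge-\eta$ by (6). If $\delta(y)>\rho$, then $U(y)=V(y)$. In this case $y$ is not bad, since otherwise it would lie in $Z$. So again $g(y)\ge-\eta$.

Suppose that $g(y)>\eta$. Then $p_x(y)>\hat V(y)+\eta$ for some $x\in K^\circ\setminus A$. Let $a$ be the affine function tangent to $p_x$ at $y$, so that $a\le V$ on $K$. Since $a(y)>\hat V(y)$ and $a(x)=V(x)-q(x-y)$, we have $|a|\lesssim1$ on the segment from $y$ to $x$.

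Put $z(s)=y+s(x-y)$. For $0\le s\le\eta^2$, convexity of $V$ gives $f_0(z(s))\ge\eta/2$. If $z(\eta^2)$ is not bad, then $(\hat V-a)(z(\eta^2))\lesssim1$, and so

$$(\hat V-a)(z(\eta^4))\le-(1-\eta^2)\eta+\eta^2(\hat V-a)(z(\eta^2))<-\eta/2 .$$

Thus $z=z(s)$ is bad for $s=\eta^2$ or for $s=\eta^4$.

Since $s(x-y)\in B_z$, we have $y\in M^1(z)$ and $x\in M^{1/s}(z)\subset\Omega$. As $x\notin A$, this forces $\delta(x)>\rho$. Now $sB_x\subset B_z$ gives $\delta(z)\ge\eta^{27}$, so $z\in Z$. Hence $y\in N$, a contradiction. This proves (8).

Lemma 3 gives $|N|\lesssim\eta^{-18}v^{2/3}\le\eta$. The Hellinger bound gives $\hat F(K\setminus S)\lesssim\eta$. So (8) implies $\hat Fg^2\lesssim\eta$, as required.

*Step 4: the sampling error.* It remains to bound $(F_n-F_0)(g1_K)$. We first extend (4) to $g$ in two ways.

On any convex $C\subset K$, let $C'=C\cap\{\hat V\le\sup U+\sup D\}$. On $C'$, the function $g=\max(U,\hat V-D)-\hat V$ is a difference of convex functions of size $\lesssim1$. On $C\setminus C'$ it equals the convex function $-D$. So (4) holds for $g$, with $1$ in place of $\sup|\varphi|$.

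Next, let $\bar g$ be $g$ truncated to $[-\eta,\eta]$, and put $D_\eta=\min(D,\eta)$. Then $-D_\eta$ is convex, and on $H_n$

$$\bar g=\max(U,\hat V-D_\eta)-\max(U-\eta,\hat V).$$

Suppose that $0\le U-a\le\eta$ on $C$ for some affine $a$. On $C\cap\{\hat V\le a+2\eta\}$, both maxima are convex and within $2\eta$ of $a$. On the rest of $C$, $\bar g=-D_\eta$. So on such a set $C$, (4) holds for $\bar g$, with $\eta$ in place of $\sup|\varphi|$.

We now treat three nonrandom parts of $K$.

(i) On $K^\circ\setminus S$, take $C=K$ and $b_Q=\eta$. The contribution is $\lesssim\eta^{1/2}n^{-1/2}$.

(ii) Split $S\cap N$ into disjoint sets $Q_i\subset K\cap M^2(y_i)$. By Lemma 3, the number of $i$ with $w/2<u(y_i)\le w$ is $\lesssim\eta^{-18}w^{-1/3}$. Summing over dyadic $w$, the sets with $u(y_i)>1/n$ contribute

$$\lesssim\sum\sqrt{u(y_i)/n}\lesssim\eta^{-18}v^{1/6}n^{-1/2}\le\eta n^{-1/2}.$$

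The other sets have total volume $\lesssim\eta^{-18}n^{-2/3}\le\eta n^{-1/2}$. This bounds their $F_0$ mass and, by Markov's inequality, their $F_n$ mass.

(iii) Let $\{x_j\}$ be a nonrandom net of $K^\circ$, and split $S\setminus N$ into disjoint sets $Q_j\subset M^{1/2}(x_j)$. Here $g=\bar g$, by (8).

Choose coordinates in which $B_{x_j}$ lies between the balls of radii $1$ and $\sqrt d$. The subgradients $\xi$ of $U$ at points $y\in M^{1/2}(x_j)$ then have size $\lesssim1$. Following Dudley (1974), take a maximal $\sqrt\eta$-separated subset of the points $y+\xi$. It has $J\lesssim\eta^{-3/2}$ members. The tangent plane belonging to $(y',\xi')$ has error at $y$ at most

$$\langle\xi-\xi',y-y'\rangle\le|y+\xi-y'-\xi'|^2 .$$

So the maximum of the $J$ tangent planes is within $\eta$ of $U$. It divides $M^{1/2}(x_j)$ into at most $J$ convex pieces, on each of which the bound for $\bar g$ applies.

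If $u(x_j)>\eta^{-3/2}/n$, the Cauchy–Schwarz inequality shows that $Q_j$ contributes

$$\lesssim\eta\Big(\sqrt{Ju(x_j)/n}+J/n\Big)\lesssim\eta^{1/4}\sqrt{u(x_j)/n}.$$

By Lemma 3 and dyadic summation, $\sum\sqrt{u(x_j)}\lesssim1$ over these $j$. The remaining $Q_j$ have total volume, and hence total $F_0$ and $F_n$ mass, $\lesssim\eta^{-3/4}n^{-1/2}$. On them $|g|\le\eta$.

Lemma 4 has been applied to $\lesssim n$ nonrandom sets in all. Adding the three parts to (7) gives $\nu(g)\lesssim\eta^{1/4}n^{-1/2}$, which proves the lemma. ∎

On the line we can also allow jumps and corners in $\psi$. The next lemma is a version, without smoothness assumptions, of the result of Dümbgen and Rufibach (2009) mentioned in Section 1. It uses their description of the knots.

**Lemma 6**

*If $d=1$ and $I$ is a compact interval interior to the support of $f_0$, then the distribution functions satisfy $\sup_I|\hat F-F_n|=o_p(n^{-1/2})$.*

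**Proof:** The function $\int_{-\infty}^x(F_n-\hat F)=\nu((x-\cdot)_+)$ is nonnegative. It vanishes at each knot of $\hat V$, because there the perturbation in Lemma 1 can have either sign. Comparing one-sided derivatives shows that $|\hat F-F_n|\le1/n$ at the knots.

Since $V$ is strictly convex, (F2) shows that the longest interval $[a,b]$ between consecutive knots that meets $I$ has length $o_p(1)$. We may therefore assume that $\hat f$ varies by a factor of at most 2 on each such interval. Let $\epsilon$ be $1/n$ plus the largest oscillation of $F_n-F_0$ over these intervals. Asymptotic equicontinuity of the empirical process gives $\epsilon=o_p(n^{-1/2})$.

On $[a,b]$, put $G(x)=\int_a^x(\hat f-f_0)$. Then

$$|\hat F-F_n-G|\le\epsilon,\qquad G(b)\le2\epsilon,\qquad\int_a^xG\le\epsilon(x-a).$$

Also $G'=\hat f(1-e^{-w})$, where $w=V-\hat V$ is convex on $[a,b]$.

Suppose that $G$ has its maximum at $x_1$ and that $G(x_1)>2\epsilon$. Then $w(x_1)=0$, and $w$ is negative somewhere to the right of $x_1$. So $w$ is nonnegative and decreasing on $[a,x_1]$. It follows that $G\ge0$ on that interval and $G\ge G(x_1)/3$ on its right half. The integral bound now gives $G(x_1)\le6\epsilon$.

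Thus $\hat F-F_n\le7\epsilon$ on $I$. Reflecting the line gives the corresponding lower bound. ∎

**Theorem 2**

*Let $d\le3$ and let $f_0\in\mathcal F$ satisfy (C). Suppose that $\psi=\psi_1+\psi_2$ on the support of $f_0$, where*

- *$\psi_1$ has continuous second derivatives of at most polynomial growth on $\mathbb R^d$;*
- *$\psi_2=0$ if $d\ge2$, and if $d=1$, $\psi_2$ has bounded variation and vanishes outside a compact interval interior to the support.*

*Then $\hat F\psi=F_n\psi+o_p(n^{-1/2})$ and the regions are regular. In particular,*

$$P(\theta_0\in C_n(c))\to P(\chi^2_{(k)}\le-2\log c).$$

**Proof:** If a real function $\varphi$ has second derivatives of size $\lesssim1$ on $K$, then both $Lq+\varphi$ and $Lq-\varphi$ are convex there for some $L\lesssim1$. By Lemmas 1 and 5,

$$|\nu(\varphi)|\le L\nu(q)=o_p(n^{-1/2}). \tag{9}$$

This applies to the coordinates of $\psi_1$. Lemma 6 and integration by parts handle $\psi_2$. So $\nu(\psi)=o_p(n^{-1/2})$.

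Let $h$ be $\psi_1$ plus the convolution of $\psi_2$ with a smooth kernel of bandwidth $1/\log n$. Then $h$ and its second derivatives have size $\lesssim1$ on $K$, and $\hat F|h-\psi|^2=o_p(1)$. By (9), $\nu(h)=o_p(n^{-1/2})$.

Put $s=n^{(\gamma-1)/2}$ and $e=sg$. Lemma 5 gives $\hat Fe^2\le n^{-1-\gamma}$ and $0\le\nu(e)\le n^{-1-\gamma/2}$. For $|t|\le Bn^{-1/2}$ we have $\sup_{H_n}|w_t|\lesssim s$, and

$$\hat V-w_t=(1-s)\hat V+s(\hat V+g-q)+(sq-t'h).$$

The first two terms are convex. The third is convex for large $n$, because $s$ exceeds $|t|$ by a power of $n$. Lemma 2(b) applies. ∎

For an M-estimate defined by $\int\psi(x,\tau)f(x)\,dx=0$, the n.l.r. region consists of those $\tau$ that solve the equation for some $f\in\mathcal F$ with $R(f)\ge c$. It contains the true $\tau_0$ exactly when $0\in C_n(c)$ for the function $\psi(\cdot,\tau_0)$. So Theorem 2 gives its limiting coverage whenever that function meets the hypotheses. When $d=1$, this includes every quantile of order strictly between 0 and 1.

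## 5. Failure when $d\ge4$

At fine scales $\hat F$ is smooth and $F_n$ is not. By Lemma 1, any discrepancy that a function with bounded Hessian can detect also appears in every strongly convex moment. From dimension four onward, that discrepancy exceeds the standard error.

**Theorem 3**

*Let $d\ge4$ and $0<c<1$, and let $\psi$ be real valued with at most polynomial growth.*

*(a) Let $f_0$ be any log-concave density. Suppose that $\psi$ is convex, and strongly convex on some ball inside the support. Then $\sqrt n\,\nu(\psi)\to\infty$ and $\sqrt n(\theta_0-\sup C_n(c))\to\infty$ in probability. In particular, $P(\theta_0\in C_n(c))\to0$.*

*(b) If $\psi$ is twice continuously differentiable and not affine, then there is an $f_0$ satisfying (C), the same for all $c$, at which $\limsup P(\theta_0\in C_n(c))\le1-1/d$.*

**Proof:** (a) After rescaling $x$ and $\psi$, we may assume that $[0,1]^d$ is interior to the support and that $\psi-|x|^2/2$ is convex near it. Let $|\nabla^2\varphi|$ denote the Frobenius norm. If $\varphi$ is smooth, supported in the open cube, and satisfies $|\nabla^2\varphi|\le1$, then $\psi-\varphi$ is convex. Hence $\nu(\psi)\ge\nu(\varphi)$. We build such a $\varphi$ from the data.

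Fix an integer $J$, a number $\epsilon>0$, and exponents

$$1/(d+2)<a_1<\dots<a_J<1/d .$$

At level $j$, divide the cube into cells of side $\ell_j=1/\lceil n^{a_j}\rceil$. Fix a smooth $\beta\not\equiv0$, supported in the open cube, with $\int\beta=0$ and $|\nabla^2\beta|\le1$. For a cell $Q$ of level $j$ with lower corner $x_Q$, put

$$\beta_Q(x)=\ell_j^2\,\beta\big((x-x_Q)/\ell_j\big).$$

The standard deviation $\sigma_Q$ of $F_n\beta_Q$ is of exact order $\ell_j^{2+d/2}n^{-1/2}$. By (F2) and convexity, with probability tending to one, $\hat f$ has a bounded Lipschitz constant on the cube. Then, uniformly in $Q$,

$$|\hat F\beta_Q|=O(\ell_j^{d+3})=o(\sigma_Q). \tag{10}$$

Call $Q$ *active* if $|F_n\beta_Q|\ge\epsilon\sigma_Q$. Since $n\ell_j^d\to\infty$, the Berry–Esseen theorem shows that each cell is inactive with probability at most $\epsilon+o(1)$. By Markov's inequality, with probability at least $1-4\epsilon-o(1)$, the fraction of inactive cells, averaged over the levels, is at most $1/4$.

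Put $\alpha=1/(5\sqrt J)$ and $\varphi_0=0$. Call a cell of level $j$ *blocked* if $|\nabla^2\varphi_{j-1}|>1/2$ somewhere on it. Define

$$\varphi_j=\varphi_{j-1}+\alpha\sum\operatorname{sign}(F_n\beta_Q)\,\beta_Q,$$

where the sum is over the active unblocked cells of level $j$. By induction, $|\nabla^2\varphi_j|\le1$.

On a cell of level $j$, the matrix $\nabla^2\varphi_{j-1}$ varies by $o(1)$, while $\int\nabla^2\beta_Q=0$. The cross terms between levels are therefore negligible, and

$$\int|\nabla^2\varphi_j|^2\le j\alpha^2+o(1)\le1/25+o(1).$$

By Chebyshev's inequality, the blocked fraction at each level is at most $4/25+o(1)<1/4$.

Thus the fractions of cells used at the $J$ levels add up to at least $J/2$. By (10), each cell used adds at least $\alpha\epsilon\sigma_Q/2$ to $\nu(\varphi_J)$. Level $j$ has $\ell_j^{-d}$ cells, and $\ell_j^{2-d/2}\ge1$ because $d\ge4$. Hence, with probability at least $1-4\epsilon-o(1)$,

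$$\sqrt n\,\nu(\psi)\ge b\,\epsilon\sqrt J,$$

where $b>0$ depends only on $f_0$ and $\beta$. Since $J$ and $\epsilon$ are arbitrary, $\sqrt n\,\nu(\psi)\to\infty$ in probability. Lemma 2(a) gives $\sup C_n(c)\le\theta_0-\nu(\psi)+O_p(n^{-1/2})$, which completes (a).

(b) After a rotation and possibly a change of sign, $a=\partial_1^2\psi(x_0)>0$ at some point $x_0$. Let $Y$ be standard normal conditioned on the unit ball. Let $f_0$ be the density of $x_0+\operatorname{diag}(\epsilon,\epsilon^2,\dots,\epsilon^2)Y$. It satisfies (C).

Work in the coordinates $y$. For small fixed $\epsilon$, the Hessian of $\psi/(a\epsilon^2)$ on the ball is within $1/(2d)$, in operator norm, of the Hessian of $y_1^2/2$. Lemma 1 gives

$$\nu(\psi)\ge\frac{a\epsilon^2}2\Big(\nu(y_1^2)-\frac{\nu(|y|^2)}{2d}\Big).$$

By symmetry, $\nu(y_1^2)\ge\nu(|y|^2)/d$ with probability at least $1/d$. By part (a), $\sqrt n\,\nu(|y|^2)\to\infty$. Lemma 2(a) finishes the proof. ∎

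## 6. Final remarks

Theorems 2 and 3 give an exact threshold. At any density satisfying (C), the chisquare calibration holds for all $\psi$ with continuous, polynomially growing second derivatives if and only if $d\le3$. When $d\ge4$, no other fixed choice of $c$ repairs it.

The same threshold governs point estimation. The trace of the sample covariance, with divisor $n$, exceeds that of $\hat f$ by exactly $\nu(|x|^2)$. So the covariance of $\hat f$ is equivalent to the sample covariance to first order when $d\le3$ and (C) holds. When $d\ge4$ it is never $\sqrt n$-consistent.

Regular regions agree to first order with those of Owen (1990). In the cases covered by Theorems 1 and 2, then, his restriction to the sample gives the same answer as a likelihood over a model that contains the truth. For second moments with $d\ge4$, his regions remain valid, while the log-concave interval for $E|X|^2$ fails even though its model is correct.

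Theorem 2 is for a fixed $f_0$, and its exponent $\gamma$ has not been optimized. It does not cover densities that violate (C), such as the uniform, Laplace and logistic. Nor does it cover discontinuous $\psi$ when $d$ is 2 or 3. Those cases are left open.

## References

Ajtai, M., Komlós, J. and Tusnády, G. (1984). On optimal matchings. *Combinatorica*, **4**, pp. 259–264.

Bárány, I. (2008). Random points and lattice points in convex bodies. *Bulletin of the American Mathematical Society*, **45**, pp. 339–365.

Bárány, I. and Larman, D.G. (1988). Convex bodies, economic cap coverings, random polytopes. *Mathematika*, **35**, pp. 274–291.

Bronshtein, E.M. (1976). ε-entropy of convex sets and functions. *Siberian Mathematical Journal*, **17**, pp. 393–398.

Chen, Y. and Samworth, R.J. (2013). Smoothed log-concave maximum likelihood estimation with applications. *Statistica Sinica*, **23**, pp. 1373–1398.

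Cule, M. and Samworth, R.J. (2010). Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density. *Electronic Journal of Statistics*, **4**, pp. 254–270.

Cule, M., Samworth, R.J. and Stewart, M. (2010). Maximum likelihood estimation of a multi-dimensional log-concave density. *Journal of the Royal Statistical Society B*, **72**, pp. 545–607.

Doss, C.R. and Wellner, J.A. (2019). Inference for the mode of a log-concave density. *Annals of Statistics*, **47**, pp. 2950–2976.

Dudley, R.M. (1974). Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, **10**, pp. 227–236.

Dümbgen, L. and Rufibach, K. (2009). Maximum likelihood estimation of a log-concave density and its distribution function: basic properties and uniform consistency. *Bernoulli*, **15**, pp. 40–68.

Dümbgen, L., Samworth, R.J. and Schuhmacher, D. (2011). Approximation by log-concave distributions, with applications to regression. *Annals of Statistics*, **39**, pp. 702–730.

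Ewald, G., Larman, D.G. and Rogers, C.A. (1970). The directions of the line segments and of the r-dimensional balls on the boundary of a convex body in Euclidean space. *Mathematika*, **17**, pp. 1–20.

Kim, A.K.H. and Samworth, R.J. (2016). Global rates of convergence in log-concave density estimation. *Annals of Statistics*, **44**, pp. 2756–2779.

Murphy, S.A. and van der Vaart, A.W. (1997). Semiparametric likelihood ratio inference. *Annals of Statistics*, **25**, pp. 1471–1509.

Owen, A.B. (1985). Nonparametric likelihood ratio intervals. L.C.S. Technical Report 6, Department of Statistics, Stanford University.

Owen, A.B. (1988). Empirical likelihood ratio confidence intervals for a single functional. *Biometrika*, **75**, pp. 237–249.

Owen, A.B. (1990). Empirical likelihood ratio confidence regions. *Annals of Statistics*, **18**, pp. 90–120.

Schuhmacher, D., Hüsler, A. and Dümbgen, L. (2011). Multivariate log-concave distributions as a nearly parametric model. *Statistics & Risk Modeling*, **28**, pp. 277–295.

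Wilks, S.S. (1938). The large-sample distribution of the likelihood ratio for testing composite hypotheses. *Annals of Mathematical Statistics*, **9**, pp. 60–62.
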